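\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Id}{\mathrm I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ran}{ran}

\title{Optimal projection of observations in nonlinear Bayesian models,
uniformly in the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear projections of the data are studied for Bayesian models with additive
Gaussian noise, an arbitrary prior and an arbitrary nonlinear forward map. The
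criterion is the expected Kullback--Leibler divergence between the full and the
reduced posterior distributions, which is required to be small at every noise
level in a range that may extend to zero. Its optimal value is bounded from
above and from below by the same two quantities: the spectral tails of the
normalized posterior covariance of the predictions, and an overflow term, which
measures how much faster the posterior concentrates than a given number of
coordinates allows. All constants are universal, and the bounds characterize the
models whose optimal loss decays at a given algebraic rate. The upper bound is
attained by a spectral basis completed with weighted random directions. The
overflow is shown to be negligible for rational and for bi-Lipschitz forward
maps once the number of projections exceeds the number of parameters by a
logarithmic factor. For bi-Lipschitz maps with a Gaussian prior, a single
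eigenvalue problem then gives the basis and a two-sided a priori estimate in
which the noise level does not appear. Examples show that the overflow, the sum
of spectral tails and the random directions are each necessary.
\end{abstract}

\section{Introduction}

A parameter $X$ is to be inferred from a large vector of observations
$Y=A(X)+t^{-1/2}E\in\R^n$, where $E$ is Gaussian and $t>0$ is the precision of
the measurements. Only $r$ linear combinations $V^TY$ are retained, and
$V\in\R^{n\times r}$ is chosen before the data are seen, so as to solve
\begin{equation}\label{eq:problem}
\min_V\ \E\,\mathrm D_{\mathrm{KL}}\bigl(\Pb(X\in\cdot\mid Y)\,\big\|\,
\Pb(X\in\cdot\mid V^TY)\bigr).
\end{equation}

Giraldi, Le Ma\^itre, Hoteit and Knio~\cite{GLHK} treated this problem for a
linear map $A$ and a Gaussian prior on $\R^q$. In its equivalent formulation by
mutual information, they showed that an eigenvalue problem gives the optimal
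basis, that the discarded eigenvalues give the error, and that $q$ projections
lose nothing. Neither the basis nor the number $q$ depends on $t$. They also
applied the method to nonlinear models, with no guarantee of optimality, and
reported for an elliptic problem a rate of convergence that seemed unaffected by
the noise level. This raises the question addressed here. Which nonlinear models
can be reduced to a few projections at all noise levels, and what replaces the
spectrum of the linear theory?

The available error bounds deteriorate as the data become accurate. Baptista,
Marzouk and Zahm~\cite{BMZ} bound the objective in~\eqref{eq:problem} by the
squared logarithmic Sobolev constant of the joint law times a spectral tail of a
gradient matrix; see~\cite{ZCLSM,LCLMZ} for the corresponding reduction of the
parameter. After whitening, this matrix is proportional to $t$. Doumbouya,
Vidard and Zahm~\cite[Corollary~2]{DVZ} give bounds in both directions that are
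exact for linear Gaussian models. Their upper bound on the loss uses the
covariance of $Y$, and their lower bound uses its Fisher information. For a
nonlinear model these matrices can be very different, and the upper bound
diverges as $t\to\infty$ whenever $r$ is less than the rank of $\Cov(A(X))$.
Tempered posteriors are used to construct informed subspaces in~\cite{BD}, and
the posterior covariance enters the stationarity conditions for projection
design in~\cite{Carson}.

A related literature concerns random embeddings. A set of small dimension can be
embedded by a few random functionals~\cite{HK,BW}, and for independent
identically distributed signals the information dimension and the MMSE dimension
govern stable recovery~\cite{WV}. Problem~\eqref{eq:problem} asks for more than
stable recovery. A uniformly random projection of noisy data reduces the
signal-to-noise ratio by a factor of about $n/r$, and so changes the posterior.

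The main contribution of this work is a two-sided estimate of the optimal loss
$\Lambda_r$ of $r$ projections, taken uniformly over $0<t\le T$ with
$T\le\infty$. Assuming only that $A(X)$ has a finite second moment, we prove for
$r\ge8$ that
\[
\Lambda_r\ge\max\Bigl\{\tfrac12\tau_r,\ \omega_{3r}-7e^{-3r/8}\Bigr\},
\qquad
\Lambda_{8r}\le C\sum_{j\ge0}\tau_{2^jr}+\omega_{r/2}+7e^{-r/2}.
\]
Here $\tau_r$ is a spectral tail of the matrices $t\,\E\Cov(A(X)\mid Y)$ in
whitened coordinates, $\omega_d$ is the overflow, and $C$ is universal. The
second contribution is a bound on the overflow for large classes of models with
$q$ parameters, which leaves a purely spectral description of their optimal
loss. The third is a set of examples showing that the form of the estimate is
necessary. In one of them the covariance eigenvectors of~\cite{GLHK} require a
number of projections proportional to $n$, whereas $O(\log n)$ are enough.

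The proofs use the I--MMSE identity~\cite{GSV} along the observation process of
stochastic localization~\cite{EM}. Random directions with decreasing weights on
nested subspaces go back to Hunt and Kaloshin~\cite{HK}, and the truncation of
information densities is classical~\cite{HV}. The new step is to perform this
truncation at every noise scale and to sum the truncated parts along each sample
path. This replaces covering arguments, and the remainder it leaves is a
quantity that every projection of comparable rank must lose.

Section~\ref{sec:model} sets up the model and its posterior distributions.
Section~\ref{sec:basis} defines the reduced basis and states the general
results. Models with finitely many parameters are treated in
Section~\ref{sec:finite} and the examples in Section~\ref{sec:examples}.
Section~\ref{sec:conclusions} concludes, and the appendices contain the proofs.

\section{Nonlinear model}\label{sec:model}

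\subsection{Models}

Let $E\sim\mathcal N(0,C_E)$ be independent of $X$, with $C_E$ positive
definite. The prior of $X$ and the measurable map $A$ are arbitrary. The
whitened prediction $S=C_E^{-1/2}A(X)$ has law $\mu$ and covariance $C_S$, and
the only standing assumption is $\E|S|^2<\infty$. The letter $C$ without a
subscript denotes a universal constant whose value may change from line to line.

Observing $V^TY$ is equivalent to observing $PC_E^{-1/2}Y$, where $P$ is the
orthogonal projector onto $C_E^{1/2}\ran V$. We therefore work with orthogonal
projectors, and write $Q=\Id-P$. By the chain rule for the mutual information
$\I$, the objective in~\eqref{eq:problem} is the \emph{loss}
\[
\J_t(P)=\I(X;Y)-\I(X;V^TY)=\I(S;Y)-\I(S;V^TY).
\]
Fix $T\in(0,\infty]$. Suprema over $t\le T$ range over finite positive $t$. The
quantity of interest is
\begin{equation}\label{eq:Lambda}
\Lambda_r=\inf_P\ \sup_{t\le T}\ \E_P\,\J_t(P),
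\end{equation}
where $P$ is a possibly random projector of rank at most $r$, independent of
$(X,E)$ and known to the user. This is the relevant criterion when the basis
must be fixed before the noise level or the number of repeated measurements is
known. If $t$ is given a distribution on $(0,T]$, some realization of a random
$P$ has an averaged loss no larger than $\sup_t\E_P\J_t(P)$. For a linear
Gaussian model and $T<\infty$, $\Lambda_r$ is the optimal loss of~\cite{GLHK} at
$t=T$.

\subsection{Posterior distributions}

All noise levels are coupled through the process $\xi_t=tS+B_t$, where $B$ is a
standard Brownian motion in $\R^n$ independent of $S$. The vector $\xi_t/t$
represents the whitened data. Given mutually orthogonal projectors $P_i$ and
times $u_i\ge0$, we call the $\sigma$-field $\F$ generated by the paths
$(P_i\xi_u)_{u\le u_i}$ an \emph{observation field}. The posterior of $S$ given
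$\F$ has the positive density
\[
\pi_\F(s)\propto\exp\sum_i\Bigl(\langle P_i\xi_{u_i},s\rangle
-\frac{u_i}2|P_is|^2\Bigr)
\]
with respect to $\mu$, which depends only on the endpoints of the paths. We
write $\F_t$ when all of $\xi$ is observed up to time $t$, and $\F^P_{t,u}$ when
$P\xi$ is observed up to time $t$ and $Q\xi$ up to time $u$. Set
\[
\iota(\F)=\log\pi_\F(S),\qquad \Sigma(\F)=\E\Cov(S\mid\F).
\]
For observation fields $\F\subset\F'$ one has $\Sigma(\F')\preceq\Sigma(\F)$ and
\begin{equation}\label{eq:density}
\E[\iota(\F')-\iota(\F)]=\I(S;\F'\mid\F),\qquad
\E\bigl[e^{\iota(\F)-\iota(\F')}\,\big|\,S,\F\bigr]=1.
\end{equation}
The second identity follows by multiplying by a bounded function of $(S,\F)$ and
integrating first over the posterior given $\F'$. In this notation,
$\J_t(P)=\I(S;\F_t\mid\F^P_{t,0})$.

Suppose that $\F(\delta)$ is obtained from $\F$ by observing one of its
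components $\Pi\xi$ for an additional time $\delta$. The normalized increment is
$y=\sqrt\delta\,\Pi S+Z$, where $Z$ is standard normal on $\ran\Pi$, with
density $\varphi$, and is independent of $(S,\F)$. Bayes' rule and the I--MMSE
identity~\cite{GSV}, applied conditionally on $\F$, give
\begin{align}
\iota(\F(\delta))-\iota(\F)
 &=\log\frac{\varphi(y-\sqrt\delta\,\Pi S)}{p(y\mid\F)},\label{eq:bayes}\\
\I(S;\F(\delta)\mid\F)
 &=\frac12\int_0^\delta\tr\bigl(\Pi\,\Sigma(\F(u))\bigr)\,du.\label{eq:immse}
\end{align}

\section{Definition and optimality of the reduced basis}\label{sec:basis}

\subsection{Spectral tails}

The matrix that replaces the covariance of the linear theory is
\[
R(t)=t\,\Sigma(\F_t),\qquad 0\preceq R(t)\preceq\Id.
\]
For a linear Gaussian model, $R(t)=tC_S(\Id+tC_S)^{-1}$ is the influence matrix
of data assimilation~\cite{CPA}.

\begin{proposition}\label{prop:basic}
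Let $\Gamma(t)=\int_0^tR(u)\,du/u$. For every projector $P$ and every $t>0$,
\[
\tfrac12\tr\bigl(QR(t)\bigr)\le\J_t(P)\le\tfrac12\tr\bigl(Q\Gamma(t)\bigr).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:immse}, $2\J_t(P)=\int_0^t\tr(Q\Sigma(\F^P_{t,u}))\,du$, and
$\F_u\subset\F^P_{t,u}\subset\F_t$.
\end{proof}

The lower bound also follows from~\cite[Corollary~2]{DVZ}. In the linear
Gaussian case $\Gamma(t)=\log(\Id+tC_S)$, and for its leading eigenvectors the
upper bound is the exact error found in~\cite{GLHK}. In general the integral
accumulates the tails of $R(u)$ over all noise scales, so the two bounds can be
arbitrarily far apart as $t\to\infty$.

We define the \emph{spectral tail} by the convex problem
\begin{equation}\label{eq:tau}
\tau_r=\min_{0\preceq\Theta\preceq\Id,\ \tr\Theta\le r}\ \
\sup_{t\le T}\ \tr\bigl((\Id-\Theta)R(t)\bigr).
\end{equation}
This is the usual relaxation of principal component analysis with several
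criteria~\cite{Tant}. By the minimax theorem, $\tau_r$ is the supremum, over
convex combinations of the matrices $R(t)$, of the sum of the eigenvalues beyond
the $r$ largest. It vanishes for $r\ge n$.

\subsection{Information overflow}

Small spectral tails do not suffice, because a rare event on which the model has
many degrees of freedom contributes little at each scale but does so at every
scale. To measure this effect, put $t_j=4^{-j}t$ and define, for $d>0$,
\begin{equation}\label{eq:omega}
G_j=\log\frac{\pi_{\F_t}(S)}{\pi_{\F_{t_j}}(S)},\qquad
\Omega_d(t)=\E\sup_{j\ge0}\,(G_j-dj),\qquad
\omega_d=\sup_{t\le T}\Omega_d(t).
\end{equation}
The variable $G_j$ is the growth of the log posterior density at the true value
over the last $j$ halvings of the noise. It is about $qj\log2$ for a regular
model with $q$ parameters and small noise. Since $G_0=0$, the \emph{overflow}
$\Omega_d(t)$ is nonnegative. It has the form of Loynes' formula~\cite{Loynes}
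for the backlog of a queue that serves $d$ nats per halving.

\begin{theorem}\label{th:lower}
Let $P$ have rank at most $r$, where $r\ge1$, and let $d\ge3r$. Then for every
$t>0$,
\[
\J_t(P)\ge\Omega_d(t)-7e^{-d/8}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Reduced basis and a priori estimate}

Let $(v_i)_{i=1}^n$ be an orthonormal basis, and let $Q_i$ be the projector onto
the span of $v_{i+1},\dots,v_n$, with $Q_i=0$ for $i\ge n$. Given integers
$r\ge0$ and $m\ge1$, draw independent standard normal variables $z_{il}$ and set
\begin{equation}\label{eq:basis}
g_l=\sum_{i>r}\frac{z_{il}}{1+(i-r)/m}\,v_i,\qquad l=1,\dots,m.
\end{equation}
Let $P_{r,m}$ be the projector onto the span of the $v_i$ with $i\le r$ and of
$g_1,\dots,g_m$. The columns of $V$ are obtained by multiplying a basis of this
span by $C_E^{-1/2}$.

\begin{theorem}\label{th:upper}
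Let $t>0$ and $\varepsilon_i=\sup_{u\le t}\tr(Q_iR(u))$. For all $r\ge0$ and
$m\ge32$,
\[
\E\,\J_t(P_{r,m})\le
C\sum_{k\ge0}\varepsilon_{r+(2^k-1)m}+\Omega_{m/8}(t)+7e^{-m/8}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Compared with Proposition~\ref{prop:basic}, the integral over the noise scales
has become a supremum. Moreover, any estimator $\hat S_u$ of $S$ from $\xi_u$
satisfies $R(u)\preceq u\,\E(S-\hat S_u)(S-\hat S_u)^T$. The error covariances
of any family of denoisers can thus be used to choose the $v_i$ and to bound the
$\varepsilon_i$, without sampling a posterior.

\subsection{Characterization of the optimal loss}

Taking the $v_i$ among the eigenvectors of the solutions to~\eqref{eq:tau} gives
the main result.

\begin{theorem}\label{th:main}
For every prior and forward map with $\E|S|^2<\infty$, every $T\in(0,\infty]$
and every integer $r\ge8$,
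\begin{align*}
\Lambda_r&\ge\max\Bigl\{\tfrac12\tau_r,\ \omega_{3r}-7e^{-3r/8}\Bigr\},\\
\Lambda_{8r}&\le C\sum_{j\ge0}\tau_{2^jr}+\omega_{r/2}+7e^{-r/2}.
\end{align*}
The upper bound is achieved by a projector $P_{4r,4r}$ whose law does not depend
on $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The quantities $\Lambda_r$, $\tau_r$ and $\omega_r$ are nonincreasing in $r$, and
the constants do not depend on the model. Summing the dyadic series gives the
following consequence.

\begin{corollary}\label{cor:rates}
Consider any family of models, in which $n$ and $T$ may vary, and let
$\alpha>0$. Then, as $r\to\infty$ and uniformly over the family,
\[
\Lambda_r=O(r^{-\alpha})\quad\Longleftrightarrow\quad
\tau_r+\omega_r=O(r^{-\alpha}).
\]
For $0<\beta\le1$, the same equivalence holds for the property of being
$O(e^{-cr^\beta})$ for some $c>0$.
\end{corollary}

\section{Application to models with finitely many parameters}\label{sec:finite}

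\subsection{Homogeneous and rational models}

Let $q,K\ge1$. A set $\mathcal M\subset\R^n$ is \emph{$(q,K)$-homogeneous} if,
for all $0<\eta\le\rho$, a ball of radius $\rho$ centered in $\mathcal M$
contains at most $(K\rho/\eta)^q$ points of $\mathcal M$ at mutual distances at
least $\eta$. This is the condition that defines the Assouad dimension.

\begin{proposition}\label{prop:homog}
If $S$ takes its values in a $(q,K)$-homogeneous set, then
$\Omega_d(t)\le3e^{-d/8}$ for all $t>0$ and all $d\ge2q\log(72K)$. The range of
a map $F$ defined on a subset of $\R^q$ is $(q,K)$-homogeneous in the following
cases.
\begin{enumerate}
\item[(i)] $F=(p_1,\dots,p_n)/p_0$ with polynomials of degree at most $D$, where
$D\ge1$, and $K=300Dn^{3/2}$.
\item[(ii)] $\ell|x-x'|\le|F(x)-F(x')|\le L|x-x'|$ with $\ell>0$, and
$K=3L/\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:homog}.
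\end{proof}

\begin{corollary}\label{cor:homog}
If $S$ takes its values in a $(q,K)$-homogeneous set and $m\ge16q\log(72K)$,
then for every prior and every $t>0$,
\[
\E\,\J_t(P_{r,m})\le C\sum_{k\ge0}\varepsilon_{r+(2^k-1)m}+10e^{-m/64}.
\]
\end{corollary}

Case (i) requires no identifiability and is preserved by whitening. It covers
polynomial chaos surrogates. By Cramer's rule it also covers finite element
models whose stiffness matrix is affine in $q$ coefficients, with $D$ the number
of degrees of freedom. The large-scale example of~\cite{GLHK} is of this type,
with $q=3$. For all these models, $O(q\log(2nD)+\log(1/\epsilon))$ random
directions bring the last term below $\epsilon$, whatever the prior and the noise
level.

\subsection{Stable models with a Gaussian prior}

Under a stability assumption, the whole family $R(t)$ can be replaced by one
matrix, which is a prior expectation.

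\begin{theorem}\label{th:stable}
Let $X\sim\mathcal N(0,\Id_q)$ and $S=F(X)$, where $F$ satisfies (ii) on $\R^q$.
Let $\kappa=L/\ell$ and $T=\infty$. Let $(\lambda_i,v_i)$ be the eigenpairs of
\[
H=\E\bigl[\nabla F(X)\nabla F(X)^T\bigr]\in\R^{n\times n},
\]
in decreasing order. Then, for $r\ge16q\log(216\kappa)$,
\begin{align*}
\Lambda_r&\ge\frac1{2L^2}\sum_{i>r}\lambda_i,\\
\Lambda_{2r}\le\sup_{t>0}\E\,\J_t(P_{r,r})
&\le\frac{Cq\log(2\kappa)}{\ell^2}\sum_{i>r}\lambda_i\log\frac{2i}r+10e^{-r/64}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

The matrix $H$ is the diagnostic matrix of~\cite{BMZ} at unit noise. For stable
models, the random directions thus replace the factor $t$ and the logarithmic
Sobolev constant in their bound by $q\log(2\kappa)/\ell^2$, at the price of a
logarithmic weight and an exponentially small term. The lower bound shows that
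no other choice of projections can improve an algebraic rate obtained in this
way.

\section{Application to extremal examples}\label{sec:examples}

The next result shows that the overflow, the dyadic sum and the random
directions are each needed.

\begin{proposition}\label{prop:examples}
Let $T=\infty$, $N\ge2$ and $n=N+1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a model with
$\sup_t\tr R(t)\le\epsilon$ and $\Lambda_r=\infty$ for all $r<n$.
\item[(b)] There is a model with $(1,3N)$-homogeneous range such that
$\tau_r\le4$ and $\Lambda_r\ge\frac12\log(N/r)$ for $1\le r\le N$.
\item[(c)] There is a model for which $\Lambda_r\le C(\log N)/N$ when
$r\ge C\log N$, while every projector $P$ onto $r$ eigenvectors of $C_S$
satisfies $\sup_t\J_t(P)\ge(1-r/N)\log2$. These eigenvectors also diagonalize
every $R(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
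\end{proof}

In (b), for $r$ of order $\sqrt N$, the overflow is negligible and the dyadic sum
has about $\log_2(N/r)$ bounded nonzero terms. The upper bound of
Theorem~\ref{th:main} therefore has the right order, and its sum cannot be
replaced by the first term.

\section{Conclusions and perspectives}\label{sec:conclusions}

\subsection{Conclusions}

There are two obstructions to reducing the observations of a nonlinear model at
all noise levels. The normalized posterior errors may be spread over too many
directions, or the posterior may concentrate too quickly. When both are small, a
spectral basis completed with random directions has a small loss, with constants
that depend on neither the model nor the noise. For rational and bi-Lipschitz
models the second obstruction disappears once the number of projections exceeds
$q$ by a logarithmic factor. This is the nonlinear counterpart of the bound
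$r\le q$ of the linear theory.

\subsection{Perspectives}

The upper bounds and Theorem~\ref{th:lower} hold at each noise level, but the
lower bound by $\tau_r$ concerns the uniform criterion~\eqref{eq:Lambda}. A basis
tuned to a single known noise level may do better. The constants have not been
optimized, and the cost of estimating $R(t)$ has not been analyzed. Projections
that depend on the realized data, which correspond to the first criterion
of~\cite{GLHK}, are not covered by the lower bounds.

\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this appendix and the next one, set
\begin{equation}\label{eq:hj}
\G_j=\F^P_{t,t_j},\qquad \G_\infty=\F^P_{t,0},\qquad
h_j(s)=\log\frac{\pi_{\G_j}(s)}{\pi_{\F_{t_j}}(s)}.
\end{equation}
Note that $\G_0=\F_t$ and that $\G_j$ decreases with $j$. Let
$\Delta_j=\iota(\G_j)-\iota(\G_\infty)$. By~\eqref{eq:density},
$\E\Delta_0=\J_t(P)$ and $\E e^{-\Delta_j}=1$. Since
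$(x-1)_+\le x-1+e^{-x}$,
\begin{equation}\label{eq:pluspart}
\E(\Delta_0-1)_+\le\J_t(P).
\end{equation}
The definitions give $G_j=\Delta_0+h_j(S)-\Delta_j$, and hence
\begin{equation}\label{eq:supsplit}
\sup_{j\ge0}(G_j-dj)\le(\Delta_0-1)_+
+\sum_{j\ge1}\bigl(h_j(S)-\Delta_j+1-dj\bigr)_+.
\end{equation}

Fix $j\ge1$ and apply~\eqref{eq:bayes} with $\F=\F_{t_j}$, $\Pi=P$ and
$\delta=t-t_j$. Let $g$ be the normal density on $\ran P$ with mean
$\sqrt\delta\,P\xi_{t_j}/t_j$ and covariance $(1+\delta/t_j)\Id=4^j\Id$. The
difference between $y$ and this mean is
$Z-\sqrt\delta\,PB_{t_j}/t_j=2^jZ'$, where $Z'$ is standard normal on $\ran P$.
Therefore
\[
h_j(S)\le rj\log2+\tfrac12|Z'|^2+\log\frac{g(y)}{p(y\mid\F_{t_j})}.
\]
The ratio in the last term has expectation one, and
$\E e^{|Z'|^2/4}\le2^{r/2}$. H\"older's inequality with exponents $2,4,4$ yields
\[
\E e^{(h_j(S)-\Delta_j)/4}\le2^{r(j+1)/4}\le2^{rj/2}\le e^{dj/8},
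\]
because $d\ge3r$. Using $x_+\le4e^{x/4-1}$ and $d\ge3$, the expectation of the
sum in~\eqref{eq:supsplit} is at most
$4e^{-3/4}\sum_{j\ge1}e^{-dj/8}\le7e^{-d/8}$. Together
with~\eqref{eq:pluspart}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We may assume $r<n$. Write $P=P_{r,m}=U+W$, where $U=\Id-Q_r$ and $W$ is the
projector onto the span of the $g_l$. The $g_l$ are independent with law
$\mathcal N(0,M)$, where
\[
M=\sum_{i>r}\bigl(1+(i-r)/m\bigr)^{-2}v_iv_i^T,\qquad
0\preceq M\preceq\Id,\qquad \tr M\le m.
\]
We write $|a|_M^2=a^TMa$.

\begin{lemma}\label{lem:smallball}
For every fixed $a\in\R^n$ and $\lambda>0$,
$\ \Pb(|Wa|^2<\lambda|a|_M^2)\le(16\lambda)^{m/2}$.
\end{lemma}
\begin{proof}
We may assume $|a|_M>0$ and $\lambda\le1/4$. Write
$(g_1,\dots,g_m)=M^{1/2}\Phi$, with $\Phi$ a standard Gaussian matrix, and put
\[
u=M^{1/2}a/|a|_M,\qquad x=\Phi^Tu,\qquad
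\zeta=M^{1/2}(\Id-uu^T)\Phi x/|x|.
\]
The vector $x$ is standard normal in $\R^m$ and independent of
$(\Id-uu^T)\Phi$. Hence $\zeta$ is a centered Gaussian vector independent of
$x$, with covariance at most $M$. The vector
$w=M^{1/2}\Phi x/|x|=|x|M^{1/2}u+\zeta$ belongs to $\ran W$ and satisfies
$\langle w,a\rangle=|a|_M|x|$. It follows that
\[
|Wa|\ge\frac{|a|_M\,|x|}{|x|+|\zeta|},
\]
so the event in the statement implies $|x|^2<4\lambda|\zeta|^2$. Since
$(1-\nu/2)^{-1}\le2^\nu$ for $0\le\nu\le1$, we have
$\E e^{|\zeta|^2/4}\le2^{m/2}$. Markov's inequality bounds the probability by
\[
\E e^{|\zeta|^2/4}\ \E e^{-|x|^2/(16\lambda)}
\le2^{m/2}\Bigl(1+\frac1{8\lambda}\Bigr)^{-m/2}\le(16\lambda)^{m/2}.\qedhere
\]
\end{proof}

We use the notation~\eqref{eq:hj} for each realization of $P$. Unless they are
conditional, expectations below include the average over $P$. For $j\ge1$ let
\[
D_j=\iota(\G_{j-1})-\iota(\G_j),\qquad \A_j=\{s:\ h_j(s)\le mj/4\}.
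\]
Given $P$, the set $\A_j$ is determined by $\G_j$. By~\eqref{eq:immse},
$\I(S;\G_j\mid\G_\infty)\le t_j\E|S|^2/2$, which tends to zero, so
\begin{equation}\label{eq:telescope}
\E\,\J_t(P)=\sum_{j\ge1}\E D_j.
\end{equation}

\paragraph{Step 1: truncation at one scale.}
Condition on $P$ and $\G_j$. Let $\nu$ be the posterior of $S$ and
$\alpha=\nu(\A_j)$. By~\eqref{eq:bayes}, $D_j$ is the information density of the
channel $y=\sqrt{3t_j}\,QS+Z$ with input law $\nu$. Suppose $\alpha>0$. The
output density is at least $\alpha$ times the output density for the input law
$\nu(\cdot\mid\A_j)$. For any point $s$, the mutual information for this input
is at most $\frac32t_j\int|Q(s'-s)|^2\,\nu(ds'\mid\A_j)$, by comparison with the
output law $\mathcal N(\sqrt{3t_j}\,Qs,\Id)$. Thus
\[
\E\bigl[D_j\mathbf 1_{S\in\A_j}\,\big|\,P,\G_j\bigr]
\le\frac{3t_j}2\int_{\A_j}|Q(s'-s)|^2\,\nu(ds')+\alpha\log\frac1\alpha .
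\]
This also holds for $\alpha=0$. Use $\alpha\log(1/\alpha)\le1-\alpha$ and average
$s$ over $\nu$. With $S'$ a conditionally independent copy of $S$ given
$(P,\G_j)$, and $a=S-S'$, we obtain
\begin{equation}\label{eq:onescale}
\E D_j\le\tfrac32b_j+\E\bigl[(D_j+1)\mathbf 1_{S\notin\A_j}\bigr],\qquad
b_j=t_j\,\E\bigl[|Qa|^2\mathbf 1_{S'\in\A_j}\bigr].
\end{equation}

\paragraph{Step 2: the terms $b_j$.}
Let $n_j=r+(2^{\lfloor j/4\rfloor}-1)m$ and $\lambda_j=2^{-j}/16$. The
eigenvalues of $M$ with index $r<i\le n_j$ are at least $2^{-j/2}$, so
$Q\preceq Q_r\preceq Q_{n_j}+2^{j/2}M$. Consequently
\begin{equation}\label{eq:three}
|Qa|^2\le|Q_{n_j}a|^2+16\cdot2^{3j/2}|Wa|^2
+|Q_ra|^2\,\mathbf 1\{|Wa|^2<\lambda_j|a|_M^2\}.
\end{equation}
Given $P$, we have $\E[aa^T]=2\Sigma(\G_j)\preceq2\Sigma(\F_{t_j})$. The first
term of~\eqref{eq:three} therefore contributes at most $2\varepsilon_{n_j}$ to
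$b_j$.

For the second term, fix $P$ and note that
$\F^U_{t,t_j}\subset\G_j\subset\F_t$. The first inclusion extends the
observation of $W\xi$ from time $t_j$ to time $t$. Two applications
of~\eqref{eq:immse} give
\[
\frac{t-t_j}2\tr\bigl(W\Sigma(\G_j)\bigr)
\le\I(S;\F_t\mid\F^U_{t,t_j})
\le\frac12\int_{t_j}^t\tr\bigl(Q_rR(u)\bigr)\frac{du}u
\le j\varepsilon_r\log2.
\]
Hence $t_j\E|Wa|^2\le4j\varepsilon_r\log2/(4^j-1)\le4j4^{-j}\varepsilon_r$, and
the second term contributes at most $64j2^{-j/2}\varepsilon_r$.

For the third term, we change the law of $S'$. By the definition of $\A_j$,
\[
\pi_{\G_j}(s')\,\mathbf 1_{s'\in\A_j}\le e^{mj/4}\,\pi_{\F_{t_j}}(s').
\]
At the cost of a factor $e^{mj/4}$, we may thus drop the indicator of
$S'\in\A_j$ and replace $S'$ by a draw $S''$ from the posterior given
$\F_{t_j}$, conditionally independent of everything else. The vector
$a''=S-S''$ is independent of $W$, and $t_j\E|Q_ra''|^2\le2\varepsilon_r$. By
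Lemma~\ref{lem:smallball}, the third term contributes at most
$2\varepsilon_re^{mj/4}2^{-mj/2}\le2\varepsilon_re^{-mj/11}$.

Summing the three contributions over $j$, and noting that $\varepsilon_r$ is the
term $k=0$ below, we get
\begin{equation}\label{eq:good}
\sum_{j\ge1}b_j\le C\sum_{k\ge0}\varepsilon_{r+(2^k-1)m}.
\end{equation}

\paragraph{Step 3: the truncated parts.}
Let $N_j=\sum_{k=1}^j(D_k)_-$, with $N_0=0$. Since
$\sum_{k\le j}D_k=G_j-h_j(S)$,
\[
\sum_{k=1}^j(D_k)_+=G_j-h_j(S)+N_j.
\]
Fix an integer $j_{\max}$. Let $j_*$ be the largest $j\le j_{\max}$ with
$S\notin\A_j$, and let $j_*=0$ if there is none. In both cases
$h_{j_*}(S)\ge mj_*/4$. On every sample path, therefore,
\begin{align*}
\sum_{j=1}^{j_{\max}}(D_j+1)\mathbf 1_{S\notin\A_j}
&\le\sum_{j=1}^{j_*}\bigl((D_j)_++1\bigr)
\le G_{j_*}+N_{j_*}-\Bigl(\frac m4-1\Bigr)j_*\\
&\le\sup_{j\ge0}\Bigl(G_j-\frac m8j\Bigr)
+\sum_{j\ge1}e^{N_j-(m/8-1)j}.
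\end{align*}
We have $e^{(D_k)_-}\le1+e^{-D_k}$, whose conditional expectation given
$(P,S,\G_k)$ is $2$ by~\eqref{eq:density}. The variables
$D_{k+1},D_{k+2},\dots$ are determined by $(P,S,\G_k)$. Conditioning
successively for $k=1,\dots,j$ gives $\E e^{N_j}\le2^j$. For $m\ge32$ we
conclude that
\begin{equation}\label{eq:bad}
\sum_{j=1}^{j_{\max}}\E\bigl[(D_j+1)\mathbf 1_{S\notin\A_j}\bigr]
\le\Omega_{m/8}(t)+\sum_{j\ge1}\bigl(2e^{1-m/8}\bigr)^j
\le\Omega_{m/8}(t)+7e^{-m/8}.
\end{equation}
Sum~\eqref{eq:onescale} over $j\le j_{\max}$, insert~\eqref{eq:good}
and~\eqref{eq:bad}, and let $j_{\max}\to\infty$ in view
of~\eqref{eq:telescope}.\qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

If $P$ is a random projector of rank at most $r$, then $\Theta=\E P$ is
admissible in~\eqref{eq:tau}. Proposition~\ref{prop:basic} gives
$\Lambda_r\ge\tau_r/2$, and Theorem~\ref{th:lower} with $d=3r$ gives the other
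lower bound.

For $j\ge0$, let $\Theta_j$ attain $\tau_{2^jr}$, and let $\mathcal V_j$ be the
span of its eigenvectors with eigenvalue larger than $1/2$. Then
$\dim\mathcal V_j\le2^{j+1}r$, and the projector onto $\mathcal V_j^\perp$ is at
most $2(\Id-\Theta_j)$. The nested spaces $\mathcal V_0+\dots+\mathcal V_j$ have
dimension at most $2^{j+2}r$. Choose an orthonormal basis $(v_i)$ such that each
of them is spanned by an initial segment. Then
$Q_{2^{j+2}r}\preceq2(\Id-\Theta_j)$, so that
$\varepsilon_{2^{j+2}r}\le2\tau_{2^jr}$ for every $t\le T$.
Theorem~\ref{th:upper} applied to $P_{4r,4r}$ gives the upper bound.\qed

\section{Proof of Proposition~\ref{prop:homog}}\label{app:homog}

Fix $j\ge1$ and put $u=t_j$, $\delta=t-u$, $\eta=\sqrt{q/\delta}$ and
$\rho=\sqrt{q/u}$, so that $1\le\rho/\eta\le2^j$. Choose a maximal subset of the
homogeneous set with mutual distances at least $\eta$. Let $c(S)$ be a point of
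this net nearest to $S$, and let $w(c)=\Pb(c(S)=c\mid\F_u)$.
Apply~\eqref{eq:bayes} with $\F=\F_u$ and $\Pi=\Id$, and introduce the density
$g(y)=\sum_cw(c)\varphi(y-\sqrt\delta\,c)$. Keeping only the term $c=c(S)$ of
this sum gives
\[
G_j\le\log\frac1{w(c(S))}+\Bigl(\langle Z,b\rangle+\frac{|b|^2}2\Bigr)
+\log\frac{g(y)}{p(y\mid\F_u)},\qquad b=\sqrt\delta\,(S-c(S)).
\]
Here $|b|^2\le q$. H\"older's inequality with exponents $2,4,4$, followed by
Jensen's inequality, yields
\begin{equation}\label{eq:holder}
\E e^{G_j/4}\le e^{q/4}\Bigl(\E\sum_c\sqrt{w(c)}\Bigr)^{1/2}
\le e^{q/4}\Bigl(\sum_{c,c'}\E\sqrt{w(c)w(c')}\Bigr)^{1/4}.
\end{equation}

Let $p_c=\Pb(c(S)=c)$, discard the points with $p_c=0$, and let $f_c$ be the
density of $\xi_u$ given $c(S)=c$. With $\beta_{cc'}=\int\sqrt{f_cf_{c'}}$, the
double sum equals
\[
\sum_{c,c'}\sqrt{p_cp_{c'}}\,\beta_{cc'}
\le\sum_{c,c'}\frac{p_c+p_{c'}}2\,\beta_{cc'}\le\sup_c\sum_{c'}\beta_{cc'}.
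\]
Let $\gamma=(|c-c'|-2\eta)_+$. If $\gamma>0$, let $v$ be the unit vector from
$c$ to $c'$. The Cauchy--Schwarz inequality gives
\[
\beta_{cc'}^2\le\int e^{\gamma\langle v,\xi\rangle/2}f_c(\xi)\,d\xi
\int e^{-\gamma\langle v,\xi\rangle/2}f_{c'}(\xi)\,d\xi
\le e^{-u\gamma^2/2+u\gamma^2/4}.
\]
Thus $\beta_{cc'}\le e^{-u\gamma^2/8}$ in all cases. For an integer $k\ge0$, at
most $(K2^j(k+3))^q$ points $c'$ satisfy $k\rho\le\gamma<(k+1)\rho$. Since
$q\ge1$ and $\sum_{k\ge0}(k+3)e^{-k^2/8}\le13$,
\[
\sum_{c'}\beta_{cc'}\le\sum_{k\ge0}\bigl(K2^j(k+3)e^{-k^2/8}\bigr)^q
\le(13K2^j)^q.
\]
By~\eqref{eq:holder}, $\E e^{G_j/4}\le(72K)^{qj/4}\le e^{dj/8}$. Using
$x_+\le4e^{x/4-1}$ and $d\ge2\log72$, we obtain
$\Omega_d(t)\le4e^{-1}\sum_{j\ge1}e^{-dj/8}\le3e^{-d/8}$.

\medskip
For (i), we use Warren's bound~\cite{Warren} in the form given in~\cite{GJ}: if
$N\ge q$, then $N$ real polynomials of degree at most $D'$ in $q$ variables take
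at most $(8eD'N/q)^q$ sign vectors in $\{-,0,+\}^N$. Repeating polynomials if
necessary, the number is at most $(8eD'N)^q$ for every $N\ge1$. Now let
$0<\eta\le\rho$ be arbitrary, and cover a ball of radius $\rho$ by a coordinate
grid of mesh $\eta/(2\sqrt n)$. This needs $N\le6n^{3/2}\rho/\eta$ hyperplanes.
The position of $F(x)$ relative to the hyperplane $\{s_i=c\}$ is given by the
sign of $p_0(p_i-cp_0)$ at $x$, a polynomial of degree at most $2D$. Two points
of the ball with the same sign vector are within $\eta/2$ of each other. A set
with mutual distances at least $\eta$ therefore has at most
$(96eDn^{3/2}\rho/\eta)^q$ points, and $96e<300$.

For (ii), the preimages of such a set lie in a ball of radius $\rho/\ell$ and
have mutual distances at least $\eta/L$. Comparing volumes bounds their number by
$(1+2L\rho/(\ell\eta))^q\le(3L\rho/(\ell\eta))^q$.\qed

\section{Proof of Theorem~\ref{th:stable}}\label{app:stable}

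Fix $v\in\R^n$ and let $f=\langle v,F\rangle$, so that $v^THv=\E|\nabla f(X)|^2$.
The quantity $v^TR(t)v/t$ is the minimal mean squared error for estimating $f(X)$
from $y=F(X)+t^{-1/2}Z$. We show that
\begin{equation}\label{eq:RH}
\sup_{t>0}v^TR(t)v\le\frac{Cq\log(2\kappa)}{\ell^2}\,v^THv,\qquad
\liminf_{t\to\infty}v^TR(t)v\ge\frac{v^THv}{L^2}.
\end{equation}
The second inequality implies $\tau_r\ge L^{-2}\sum_{i>r}\lambda_i$, and hence
the lower bound of the theorem. The first bounds $\varepsilon_i$ by
$Cq\log(2\kappa)\ell^{-2}\sum_{l>i}\lambda_l$. The upper bound then follows from
Corollary~\ref{cor:homog} with $m=r$ and $K=3\kappa$, because at most
$\log_2(2i/r)$ integers $k\ge0$ satisfy $2^kr<i$ when $i>r$.

\paragraph{First inequality.}
We estimate $X$ on a net, in the manner of Le Cam~\cite{LeCam}. Let
$b=\sqrt{q/t}/\ell$. Take a maximal subset of $\R^q$ with mutual distances at
least $b/\kappa$, and let $\hat X$ minimize $|y-F(c)|$ over its points $c$.
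Condition on $X=x$, and let $c_0$ be a net point within $b/\kappa$ of $x$. If
$|c-x|\ge kb$ with $k\ge3$, then
\[
|F(c)-F(x)|\ge k\ell b,\qquad |F(c_0)-F(x)|\le\ell b.
\]
The point $F(x)$ is then at distance at least $(k-1)\ell b/2\ge k\ell b/3$ from
the half-space of points closer to $F(c)$ than to $F(c_0)$. Hence
$\Pb(\hat X=c\mid X=x)\le e^{-qk^2/18}$. Counting net points by volume gives
\[
\Pb\bigl(kb\le|\hat X-x|<(k+1)b\,\big|\,X=x\bigr)
\le\bigl(3\kappa k\,e^{-k^2/18}\bigr)^q,
\]
which is at most $e^{-k^2/36}$ once $k^2\ge C\log(2\kappa)$. With
$\sigma^2=Cb^2\log(2\kappa)$ and $C$ large enough, it follows that
\begin{equation}\label{eq:subg}
\E\bigl[e^{|\hat X-x|^2/\sigma^2}\,\big|\,X=x\bigr]\le2\qquad\text{for all }x.
\end{equation}

If $\sigma\ge1$, the Gaussian Poincar\'e inequality shows that the constant
estimator $\E f(X)$ has mean squared error at most $\sigma^2v^THv$. If
$\sigma<1$, put $\theta=\sqrt{1-\sigma^2}$ and
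$\bar f(x)=\E f(\theta x+\sigma Z')$, where $Z'$ is an independent standard
normal vector in $\R^q$. The likelihood ratio of
$\mathcal N(\theta\hat x,\sigma^2\Id)$ with respect to
$\mathcal N(\theta x,\sigma^2\Id)$ has second moment at most
$e^{|\hat x-x|^2/\sigma^2}$. By the Cauchy--Schwarz inequality,
\[
\bigl(\bar f(\hat x)-f(x)\bigr)^2
\le e^{|\hat x-x|^2/\sigma^2}\,\E\bigl(f(\theta x+\sigma Z')-f(x)\bigr)^2.
\]
Use~\eqref{eq:subg}, expand $f$ in Hermite polynomials, and note that
$1-\theta^k\le k\sigma^2$. This gives
\[
\E\bigl(\bar f(\hat X)-f(X)\bigr)^2
\le2\,\E\bigl(f(\theta X+\sigma Z')-f(X)\bigr)^2\le4\sigma^2\,\E|\nabla f(X)|^2.
\]
Since $t\sigma^2=Cq\log(2\kappa)/\ell^2$, the first inequality in~\eqref{eq:RH}
follows.

\paragraph{Second inequality.}
We use the van Trees argument~\cite{GL}. Let $p(x,y)$ be the joint density and
$\psi$ a nonzero smooth vector field on $\R^q$ with compact support. Set
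\[
\Psi=\frac{\operatorname{div}_x(\psi p)}p
=\operatorname{div}\psi-\langle x,\psi\rangle
+t\,\langle y-F(x),\nabla F\,\psi\rangle .
\]
Then $\E\Psi^2\le c_\psi+tL^2\E|\psi|^2$, where $c_\psi$ does not depend on $t$.
For every square integrable estimator $\hat f(y)$, integration by parts in $x$
gives $\E[(\hat f-f)\Psi]=\E\langle\nabla f,\psi\rangle$. By the Cauchy--Schwarz
inequality,
\[
\liminf_{t\to\infty}v^TR(t)v
\ge\frac{(\E\langle\nabla f,\psi\rangle)^2}{L^2\,\E|\psi|^2}.
\]
If $v^THv>0$, let $\psi$ tend to $\nabla f$ in $L^2$ of the prior. Otherwise
there is nothing to prove.\qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

If a label is a function of $S$, then $\J_t(P)$ is at least the average loss of
the models conditioned on that label. This follows from the chain rule, since the
full data carry at least as much information on the label as the projected data.

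\medskip
(a) Let $S$ be standard normal with probability $p$, and zero otherwise.
Conditioning on this alternative gives
$\J_t(P)\ge\frac p2(n-r)\log(1+t)$, so $\Lambda_r=\infty$ for $r<n$.
By~\eqref{eq:immse} and the chain rule,
\[
\tfrac38\tr R(t)\le\I(S;\F_t\mid\F_{t/4})
\le-p\log p-(1-p)\log(1-p)+pn\log2,
\]
and the right-hand side tends to zero with $p$.

\medskip
For (b) and (c), let $e_0,\dots,e_N$ be the canonical basis and let $I$ be
uniform on $\{1,\dots,N\}$. In both models $S_0=I$. Write $y=S+t^{-1/2}Z$ and let
$\hat I$ be the integer nearest to $y_0$. Then $\Pb(\hat I\ne I)\le e^{-t/8}$,
and each of the events $\{I=i\ne\hat I\}$ and $\{\hat I=i\ne I\}$ has probability
at most $e^{-t/8}/N$.

\medskip
(b) Let $S=Ie_0+\zeta e_I$, with $\zeta$ standard normal and independent of $I$.
The range is a union of $N$ lines, hence $(1,3N)$-homogeneous. Estimating $S_i$
by $y_i\mathbf 1_{\hat I=i}$ gives
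$\sum_{i\ge1}R_{ii}(t)\le1+te^{-t/8}\le4$, so $\tau_r\le4$. Conditioning on $I$
and using Jensen's inequality with $\tr P\le r$,
\[
\J_t(P)\ge\frac1{2N}\sum_{i=1}^N\log\frac{1+t}{1+tP_{ii}}
\ge\frac12\log\frac{1+t}{1+tr/N}.
\]
Let $t\to\infty$.

\medskip
(c) Let $S=Ie_0+\zeta2^{-I}e_I$, with $\zeta$ a uniform sign independent of $I$.
Estimate $S_i$ by $2^{-i}\operatorname{sign}(y_i)\mathbf 1_{\hat I=i}$. With
$x_i=4^{-i}t$, this gives
\[
R_{ii}(t)\le\frac{x_i}N\bigl(2e^{-x_i/2}+2e^{-t/8}\bigr)
\le\frac4N\,x_ie^{-x_i/8}.
\]
The $x_i$ form a geometric sequence, so $\sum_{i\ge1}R_{ii}(t)\le C/N$ for all
$t$. The range has $2N$ points and is $(1,2N)$-homogeneous. Apply
Corollary~\ref{cor:homog} to the basis $(e_0,\dots,e_N)$ with
$m=\lceil64\log(144N)\rceil$. The sum has $O(\log N)$ nonzero terms, so
$\sup_t\E\J_t(P_{1,m})\le C(\log N)/N$.

The law of $S$ is invariant under a change of sign of any coordinate $i\ge1$.
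Hence $C_S$ and all $R(t)$ are diagonal. The diagonal entries of $C_S$ are
distinct, so a projector onto $r$ of its eigenvectors selects $r$ coordinates. If
coordinate $i$ is not selected, then given $I=i$ the projected data are
independent of $\zeta$, whereas the information on $\zeta$ in the full data tends
to $\log2$ as $t\to\infty$. At least $N-r$ values of $i$ are of this kind.\qed

\begin{thebibliography}{99}

\bibitem{BMZ} R.~Baptista, Y.~Marzouk, and O.~Zahm. Gradient-based data and
parameter dimension reduction for Bayesian models: an information theoretic
perspective. arXiv:2207.08670, 2022.

\bibitem{BW} R.~G. Baraniuk and M.~B. Wakin. Random projections of smooth
manifolds. \emph{Found. Comput. Math.}, 9, 2009.

\bibitem{BD} A.~Bouillon and O.~R.~A. Dunbar. Likelihood-informed dimension
reduction across tempered Bayesian posteriors. arXiv:2605.21717, 2026.

\bibitem{CPA} C.~Cardinali, S.~Pezzulli, and E.~Andersson. Influence-matrix
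diagnostic of a data assimilation system. \emph{Q. J. R. Meteorol. Soc.}, 130,
2004.

\bibitem{Carson} W.~R. Carson, M.~Chen, M.~R.~D. Rodrigues, R.~Calderbank, and
L.~Carin. Communications-inspired projection design with application to
compressive sensing. \emph{SIAM J. Imaging Sci.}, 5, 2012.

\bibitem{DVZ} M.~Doumbouya, A.~Vidard, and O.~Zahm. Certified Bayesian optimal
experimental design: from expected information gain to signal-to-noise ratio.
arXiv:2609.32282, 2026.

\bibitem{EM} A.~El~Alaoui and A.~Montanari. An information-theoretic view of
stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{GLHK} L.~Giraldi, O.~P. Le~Ma\^itre, I.~Hoteit, and O.~M. Knio. Optimal
projection of observations in a Bayesian setting. \emph{Comput. Statist. Data
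Anal.}, 124, 2018. arXiv:1709.06606.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers. \emph{Machine
Learning}, 18, 1995.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51,
2005.

\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output
statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{HK} B.~R. Hunt and V.~Yu. Kaloshin. Regularity of embeddings of
infinite-dimensional fractal sets into finite-dimensional spaces.
\emph{Nonlinearity}, 12, 1999.

\bibitem{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.}, 1, 1973.

\bibitem{LCLMZ} M.~T.~C. Li, T.~Cui, F.~Li, Y.~Marzouk, and O.~Zahm. Sharp
detection of low-dimensional structure in probability measures via dimensional
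logarithmic Sobolev inequalities. arXiv:2406.13036, 2024.

\bibitem{Loynes} R.~M. Loynes. The stability of a queue with non-independent
inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58, 1962.

\bibitem{Tant} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and
S.~Vempala. Multi-criteria dimensionality reduction with applications to
fairness. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{WV} Y.~Wu and S.~Verd\'u. Optimal phase transitions in compressed
sensing. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk. Certified
dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.},
91, 2022.

\end{thebibliography}

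\end{document}
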